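# The Critical Dimension for Adaptive Joint Smoothing of Gaussian Multivariate Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing several longitudinal responses jointly can be more accurate than smoothing them separately, but the gain depends on the covariance and on the smoothness of every response. We determine how many responses can be handled when these are unknown. Suppose that $n$ subjects provide complete data on $q$ responses at well-spread times, with $q$ at most polynomial in $n$. The errors are Gaussian, with a common covariance whose eigenvalues are at least $1/n$. Each mean curve lies in an unknown member of a fixed list of Sobolev balls, ranging from order $s$ to a sufficiently high order. Then the oracle minimax risk can be matched up to $o(n^{-2s/(2s+1)})$, uniformly over covariances, if and only if $q=o(\min\{n,\,rn^{1/(2s+1)}\})$, where $r$ is an effective rank of the responses of interest. The second restriction remains when the covariance is known, and violating it can cost a power of $n$. If factoring Blum integers is hard, there are also models, with missing values and a known, nearly singular covariance, in which exhaustive search attains an almost parametric rate but no polynomial-time estimator improves on the rate of separate smoothing.

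**Keywords:** Adaptive Estimation, Bandwidth Selection, Computational Hardness, Longitudinal Data, Multivariate Regression.

## 1 Introduction

Longitudinal studies usually record many responses at each visit, with correlated errors. A response whose mean is very smooth reveals most of its own error, and therefore part of the errors of the others. This paper asks how many responses can be exploited in this way when their smoothness and covariance must be learned from the data.

The question comes from Xiang, Qiu and Pu (2013). To analyze four risk factors in the Framingham Heart Study, they proposed a covariance-weighted local polynomial estimator with one bandwidth per response. They derived its bias and variance for a fixed number $q$ of responses. They left large $q$ open and named two obstacles: estimating the covariance matrices and choosing the $q$ bandwidths.

For a single response, the use of within-subject correlation has been studied by Lin and Carroll (2000), Wang (2003) and Chen and Jin (2005), among others. Under integrated squared error, unknown smoothness ordinarily costs nothing, even in the leading constant (Efromovich and Pinsker, 1984). Matsuda (2022) proved this for a multivariate sequence model of fixed dimension with known covariance, using an oracle inequality whose remainder is linear in the dimension. For known constraints, Juditsky and Nemirovski (2018) showed that linear estimators are minimax up to a logarithmic factor. Obstacles to adaptation are known in other problems: a statistical one for sparse means with equicorrelated noise (Kotekal and Gao, 2023), and a computational one for permuted isotonic regression (Pananjady and Samworth, 2022). We know of no earlier result that locates the dimension at which adaptive joint smoothing fails.

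In this paper, we locate that dimension for Gaussian errors, in the worst case over covariances. Under the conditions of Corollary 1, which include complete data and a common covariance, it is $\min\{n,rn^{1/(2s+1)}\}$. For one twice differentiable curve of interest, unknown smoothness thus becomes an obstacle at about $n^{1/5}$ responses, whereas an unknown covariance does so only at about $n$. We also give a simple tuning rule for well-conditioned covariances. Under a cryptographic assumption, we show that no fast rule works in general.

The estimators are described in Section 2 and the results are stated in Section 3. Section 4 contains examples, Section 5 discusses limitations, and the proofs are in the appendix.

## 2 Proposed Method

Let the $q$-dimensional response of subject $i$ at time $t_{ij}\in[0,1]$ be

$$y_{ij}=m(t_{ij})+\varepsilon_{ij},\qquad j=1,\dots,J,\quad i=1,\dots,n. \tag{1}$$

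Subjects are independent, and the $qJ$ errors of subject $i$ are $N(0,V_i)$ with $V_i$ positive definite. Some values may be missing. The times and the missing pattern are treated as fixed. A set $A$ of $p$ *primary* components, possibly all of them, is of interest. The loss is

$$\|\hat m-m\|_A^2=\frac1p\sum_{l\in A}\int_0^1(\hat m_l-m_l)^2 .$$

Two conditions are assumed throughout.

**(C1)** Every error has variance at most 1. At each visit, the largest eigenvalue of the covariance of the primary errors is at most $p/r$, where $1\le r\le p$.

**(C2)** Each of $B=\lceil\sqrt n\rceil$ equal bins of $[0,1]$ contains at least $c_0n/B$ recorded values of each primary component.

We call $r$ the effective rank. The value $r=1$ is always allowed, and $r=p$ is allowed for uncorrelated primary components.

Let $\mathcal H(s,L)=\{f:\sum_{k=0}^s\int(f^{(k)})^2\le L^2\}$. Fix an integer $s\ge1$ and a list of balls $\mathcal B_b=\mathcal H(s_b,L_b)$, $b=1,\dots,M$, with integers $s_b\ge s$ and radii $0\le L_b\le1$. A *profile* $\omega\in\{1,\dots,M\}^q$ assigns a ball to every component. It plays the role of the bandwidth vector. Define

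$$R(\hat m,\omega)=\sup_{m\in\prod_l\mathcal B_{\omega_l}}E\|\hat m-m\|_A^2,\qquad R^*(\omega)=\inf_{\hat m}R(\hat m,\omega).$$

The infimum is over all estimators, which may use $\omega$ and the $V_i$. Thus $R^*$ is the risk of the best possible joint analysis. Put $K=n^{1/(2s+1)}$, so that $K/n=n^{-2s/(2s+1)}$ is the rate of separate smoothing.

We consider two cases.

**Case I.** The $V_i$ are known. They and the missing pattern are otherwise arbitrary.

**Case II.** No values are missing, and $V_i=V$ for an unknown, unstructured $V\succeq I/n$.

First suppose that the profile is given. Stack the recorded values, component by component, into $y\sim N(\mu,\Sigma)$. Let $Gy$ be the vector of step functions formed by the bin averages of the primary components. We identify such step functions isometrically with Euclidean vectors.

As $m_l$ ranges over $\mathcal B_b$, its vector of values $\mu_l$ ranges over an ellipsoid $\{X_{lb}\theta_l:|\theta_l|\le1\}$. Here $X_{lb}$ is $L_b$ times a square root of the Gram matrix of the Sobolev reproducing kernel. Put $X_\omega=\mathrm{diag}(X_{1\omega_1},\dots,X_{q\omega_q})$, and let $S_\omega$ minimize

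$$\phi_\omega(S)=\mathrm{tr}(S\Sigma S^T)+\max_{\Gamma}\ \mathrm{tr}\{(S-G)X_\omega\Gamma X_\omega^T(S-G)^T\}. \tag{2}$$

The maximum is over $\Gamma\succeq0$ whose $q$ diagonal blocks each have trace at most 1. This is the semidefinite program of Juditsky and Nemirovski (2018).

To choose the profile, we create three independent copies of the data, adapting a device of Nemirovski (2000). In Case I, put $z_0=y$ and $\hat\Sigma=\Sigma$, and simulate independent $z_1,z_2\sim N(0,\Sigma)$.

In Case II, let $Y$ be the $n\times qJ$ data matrix and $n_0=\lfloor n/4\rfloor$. Take $n\times n_0$ matrices $U_0,\dots,U_3$ with jointly orthonormal columns. For each $j$, the range of $U_0$ is to contain the piecewise polynomial subspace of Lemma 1(i) for the times $t_{1j},\dots,t_{nj}$, with order $s$ and $N=\lfloor n_0/J\rfloor$. Let $z_k$ be $U_0U_k^TY$, stacked like $y$. Form $\hat\Sigma$ from $\hat V=Y^TU_3U_3^TY/n_0$.

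In both cases, for $0<\epsilon\le1/2$, set

$$y^{(1)}=z_0+\sqrt\epsilon\,z_1,\qquad y^{(2)},\,y^{(3)}=z_0-z_1/\sqrt\epsilon\pm\sqrt{1+1/\epsilon}\;z_2 .$$

Let $\hat m_\omega=\hat S_\omega y^{(1)}$, where $\hat S_\omega$ minimizes (2) with $\hat\Sigma$ in place of $\Sigma$. We use two selection rules.

**JOINT** chooses $\hat\omega$ to minimize $\|\hat m_\omega-Gy^{(2)}\|_A$ over all $M^q$ profiles.

**SEPARATE** applies to nested lists $\mathcal B_1\supset\dots\supset\mathcal B_M$. Let $\Pi_l$ be the projection of Lemma 1(i) for component $l$, with order $s$ and $N=\lceil n^{2/(4s+1)}\rceil$. For a large constant $C_1$, put

$$D=C_1\epsilon^{-3}n^{1/(4s+1)}\log(3nqM),\qquad H_{lb}=\Pi_l(\Pi_lX_{lb}X_{lb}^T\Pi_l+DI)^{-1}\Pi_l .$$

Then $\hat\omega_l$ is the largest $b$ with $y_l^{(2)T}H_{lb}\,y_l^{(3)}\le1+2\epsilon$, or 1 if there is none. This rule tunes each component on its own and solves (2) only once.

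Under either rule, the final estimator $\hat m$ is $\hat m_{\hat\omega}$, with each curve projected onto the unit ball of $L_2[0,1]$.

## 3 Asymptotic Properties

In Propositions 1 and 2, the positive constants $c$ and $C$ depend only on $J$, $c_0$, $s$ and, where it appears, $s'$.

**Proposition 1** Let $0<\epsilon\le1/2$. In Case II, assume also that $q\le c\epsilon^2n$. The following bounds hold for every profile $\omega$.

(i) The estimator JOINT satisfies

$$R(\hat m,\omega)^{1/2}\le(1+C\epsilon)R^*(\omega)^{1/2}+\frac C\epsilon\left\{\frac{q\log(2M)}{rn}\right\}^{1/2}. \tag{3}$$

(ii) If the list is nested and $V_i\succeq\sigma^2I$ for all $i$, then SEPARATE satisfies

$$R(\hat m,\omega)^{1/2}\le(1+C\epsilon)R^*(\omega)^{1/2}+\frac C\sigma\left\{\frac{qD}{rn}\right\}^{1/2}. \tag{4}$$

The next result shows that the price $q/(rn)$ in (3) is unavoidable, until it reaches the rate of separate smoothing. Let $\mathcal V$ be the set of common covariances $V\succeq I/n$ that satisfy (C1).

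**Proposition 2** Suppose that no values are missing, $q\ge8$, and the list contains $\mathcal H(s,1)$ and $\mathcal H(s',1)$ with $s'>s$. Assume that $\beta=(nq^2)^{1/(2s'+1)}\le K$ and $n\ge C$.

(i) There is $V\in\mathcal V$ such that every estimator, even one that uses $V$, has a profile $\omega$ with

$$R(\hat m,\omega)\ge\frac cn\min\Big\{\frac qr,\,K\Big\},\qquad R^*(\omega)\le\frac{C\beta}n .$$

(ii) Let $0<\sigma\le1/4$ and $q\ge CrK/\sigma^4$, and let $n$ be large in terms of $\sigma$. There is $V\in\mathcal V$ with $V\succeq\sigma^2I$ such that every estimator, even one that uses $V$, has a profile $\omega$ with

$$R(\hat m,\omega)\ge\frac{cK}n,\qquad R^*(\omega)\le\frac{C(\beta+\sigma^{4s/(2s+1)}K)}n .$$

(iii) Let $q\ge Cn$. There is a profile $\omega$ such that every estimator that does not use $V$ has some $V\in\mathcal V$ with $R(\hat m,\omega)\ge cK/n$ and $R^*(\omega)\le C\beta/n$.

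Part (ii) shows that the obstruction persists when the eigenvalues stay away from zero. To combine the two propositions, define the regret with known and with unknown covariance:

$$\Delta_0=\sup_{V\in\mathcal V}\inf_{\hat m}\max_\omega\{R(\hat m,\omega)-R^*(\omega)\},\qquad \Delta=\inf_{\hat m}\sup_{V\in\mathcal V}\max_\omega\{R(\hat m,\omega)-R^*(\omega)\}.$$

**Corollary 1** Suppose that no values are missing. Let $p,q,r$ vary with $n$, with $q\le n^\alpha$ for a fixed $\alpha$. Let the list be fixed and contain $\mathcal H(s,1)$ and $\mathcal H(s',1)$, where $2s'+1>(2\alpha+1)(2s+1)$. Then:

(i) $\Delta_0=o(n^{-2s/(2s+1)})$ if and only if $q=o(rn^{1/(2s+1)})$.

(ii) $\Delta=o(n^{-2s/(2s+1)})$ if and only if $q=o(\min\{n,\ rn^{1/(2s+1)}\})$.

For well-conditioned covariances, the search over $M^q$ profiles can be avoided.

**Corollary 2** Let all components be primary, let the list be fixed and nested, and let the eigenvalues of the $V_i$ be bounded away from zero and infinity. Assume $q\le n^\alpha$ in Case I and $q=o(n)$ in Case II. If $\epsilon\to0$ slowly enough, SEPARATE satisfies $R(\hat m,\omega)=R^*(\omega)+o(K/n)$ uniformly in $\omega$. If a fixed positive fraction of the components are assigned $\mathcal H(s,1)$, then $R(\hat m,\omega)/R^*(\omega)\to1$.

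Our last result shows that no fast rule works in general. It uses a standard cryptographic assumption.

**(P)** There is a family of functions $F_x:\{0,1\}^\kappa\to\{-1,1\}$, each computed by a Boolean circuit of fan-in two and depth $O(\log\kappa)$, with the following property. For a random key $x$, no polynomial-time algorithm with query access distinguishes $F_x$ from a uniformly random function with nonnegligible advantage.

Naor and Reingold (2004) proved (P) assuming that factoring Blum integers is hard. A *polynomial-time estimator* is a possibly randomized algorithm that reads the design, the covariance and the data to polynomially many digits. It returns a piecewise polynomial with rational knots and coefficients.

**Proposition 3** Assume (P) and fix $0<\gamma<1$. For an infinite sequence of $n$, there is a model in Case I with $p=1$, $q\le n^\gamma$, equally spaced times, a common nearly singular covariance, time-dependent missing values, and the list $\{\mathcal H(s,1),\mathcal H(s,0)\}$. In this model there is a set $\Omega$ of profiles with the following properties.

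(i) JOINT with $\epsilon=1/2$ has $\max_{\omega\in\Omega}R(\hat m,\omega)\le Cn^{\gamma-1}$.

(ii) Every polynomial-time estimator has $\max_{\omega\in\Omega}R(\hat m,\omega)\ge cn^{-2s/(2s+1)}$ for all large $n$ in the sequence.

## 4 Examples

Table 1 evaluates Corollary 1(ii) for $s=2$, the smoothness associated with local linear fitting.

*Table 1: Range in which the regret is $o(n^{-4/5})$, under the conditions of Corollary 1.*

| Primary components | Necessary and sufficient condition |
|---|---|
| A bounded number | $q=o(n^{1/5})$ |
| All, with no limit on the largest eigenvalue | $q=o(n^{1/5})$ |
| All, with largest eigenvalue at each visit at most $\lambda\in[1,q]$ | $\lambda=o(n^{1/5})$ and $q=o(n)$ |

The construction behind Proposition 2(i) explains the power $n^{1/5}$. The primary error is a sum of many parts, and each part also appears in two auxiliary responses. In each pair, one response has a very smooth mean. An oracle that knows which one can remove nearly all of the primary error.

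The data, however, may leave each choice in doubt, and each wrong choice costs as much as one unknown parameter. Separate smoothing costs about $n^{1/5}$ parameters, so that many pairs use up the gain in rate. For instance, take $p=1$, $q=\lceil n^{1/5}\rceil$, $s=2$ and $s'=10$. Every estimator then has a profile with risk at least $cn^{-4/5}$ and oracle risk $O(n^{-14/15})$.

## 5 Concluding Remarks

Both obstacles named by Xiang, Qiu and Pu (2013) belong to the problem itself, and they arise at different dimensions. Several limitations remain. The errors are Gaussian, and an unknown covariance is treated only for complete data with a common $V$. The lower bounds concern the worst covariance in a class, so a particular structure may permit more responses. Proposition 3 is conditional on (P) and does not cover complete data. We have not studied the estimators numerically.

The finite list is a mild restriction for the upper bound. All radii in $[n^{-\alpha},1]$, for finitely many orders, can be covered by a geometric grid of ratio $1+\epsilon$. Rounding radii up to this grid multiplies (2) by at most $(1+\epsilon)^2$. For fixed $\epsilon$, the proof of (3) then applies with $\log(2M)=O(\log\log n)$. We have not determined whether this factor is necessary.

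## Appendix

Put $\tau=J/(c_0rn)$. The rows of $G$ are orthogonal, with squared norms at most $1/(c_0pn)$. The primary block of $\Sigma$ is at most $(Jp/r)I$. On each bin, $m_l$ differs from an average of its values by at most $(B^{-1}\int_{\rm bin}m_l'^2)^{1/2}$. Hence

$$G\Sigma G^T\preceq\tau I,\qquad \|G\mu-m\|_A^2\le1/n\le Cq\tau. \tag{A.1}$$

### Three lemmas

**Lemma 1** Fix an order $k\ge1$, on which the constants may depend.

(i) For any collection of at most $nJ$ times and any $N\ge1$, there is an orthogonal projection $\Pi$ of rank at most $N$ such that $|f-\Pi f|^2\le CL^2nN^{-2k}$ for the vector of values of every $f\in\mathcal H(k,L)$.

(ii) For times satisfying (C2) and $N\le c\sqrt n$, there is a univariate linear smoother $T_N$ with integrated squared bias at most $CL^2N^{-2k'}$ on $\mathcal H(k',L)$, for each $1\le k'\le k$. Its integrated variance is at most $C\vartheta N/n$ when the error covariance is at most $\vartheta I$.

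*Proof.* (i) Let $h=\lfloor N/(2k+3)\rfloor$. If $h=0$, take $\Pi=0$. Otherwise cut $[0,1]$ at the multiples of $1/h$ and at every $\lceil nJ/h\rceil$th ordered time. Project onto functions that are polynomials of degree below $k$ on the open cells and arbitrary at the cut points. The dimension is at most $(2k+3)h$. Each open cell contains at most $nJ/h$ times, at which the squared Taylor remainder is at most $h^{1-2k}\int_{\rm cell}(f^{(k)})^2$. Summing over cells gives the bound.

(ii) Divide each of $N$ equal cells into $2k$ equal parts. By (C2), each cell has at least $cn/N$ disjoint $k$-tuples of times with one time in each odd-numbered part. Average their Lagrange interpolants. The nodes are separated, so the Lagrange basis polynomials are uniformly bounded on the cell. This gives the variance bound and, with Taylor's formula, the bias bound. ∎

In particular, $R^*(\omega)\le CK/n$ for every profile.

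The next lemma is a comparison of the type introduced by Pinsker (1980). We prove the additive form that we need.

**Lemma 2** We have $S_\omega\Sigma S_\omega^T\preceq G\Sigma G^T$. For $0<\epsilon\le1/2$,

$$\phi_\omega(S_\omega)^{1/2}\le(1+\epsilon)R^*(\omega)^{1/2}+C\epsilon^{-1}(q\tau)^{1/2}.$$

*Proof.* Write $X=X_\omega$. The objective in (2) is strictly convex and coercive in $S$, and affine in $\Gamma$ on a compact convex set. It therefore has a saddle point $(S_\omega,\Gamma)$. For this $\Gamma$, it is the Bayes risk of $Sy$ for estimating $GX\theta$ when $\mu=X\theta$ and $\theta\sim N(0,\Gamma)$. Thus $S_\omega y$ is the posterior mean. Its error covariance is at least $S_\omega\Sigma S_\omega^T$ and at most that of $Gy$, which is $G\Sigma G^T$. This proves the first claim.

Now write $\theta=\sqrt{1-\epsilon}\,\Gamma^{1/2}\zeta$. Then $|\theta_l|^2=\zeta^TQ_l\zeta$, where $Q_l\succeq0$ and $\mathrm{tr}\,Q_l\le1-\epsilon$. Put $w_l=(1-\zeta^TQ_l\zeta)_+$ and use the prior

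$$\pi(\zeta)\propto e^{-|\zeta|^2/2}\prod_{l=1}^qw_l^3 .$$

This density is twice continuously differentiable and is supported where all $|\theta_l|\le1$. Its Fisher information matrix is $E_\pi\nabla^2(-\log\pi)=I+\Lambda$, where

$$\Lambda=\sum_lE_\pi\left\{\frac{6Q_l}{w_l}+\frac{12Q_l\zeta\zeta^TQ_l}{w_l^2}\right\}\succeq0,\qquad \mathrm{tr}\,\Lambda\le18\sum_lE_\pi w_l^{-2}.$$

Let $E_l$ refer to the normalized density with the factor $w_l^3$ removed. A standard Gaussian density reweighted by a log-concave function has covariance at most $I$ (Brascamp and Lieb, 1976). This density is also even, so $E_lw_l\ge1-\mathrm{tr}\,Q_l\ge\epsilon$. By Jensen's inequality,

$$E_\pi w_l^{-2}=E_lw_l/E_lw_l^3\le\epsilon^{-2}.$$

Hence $\mathrm{tr}\,\Lambda\le18q/\epsilon^2$.

Put $Z=\sqrt{1-\epsilon}\,X\Gamma^{1/2}$ and $P=(I+Z^T\Sigma^{-1}Z)^{-1}$. The van Trees inequality states that the Bayes error matrix is at least the inverse of the sum of the prior and data information matrices (see Gill and Levit, 1995). For $\zeta$, this bound is $(P^{-1}+\Lambda)^{-1}\succeq P-P\Lambda P$.

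The quantity $\mathrm{tr}(GZPZ^TG^T)$ is the Bayes risk under $\theta\sim N(0,(1-\epsilon)\Gamma)$, and so is at least $(1-\epsilon)\phi_\omega(S_\omega)$. Since $P^2\preceq P$ and $ZPZ^T\preceq\Sigma$, we also have $\|GZP\|_{\rm op}^2\le\tau$. By (A.1), the minimax risk for $GX\theta$ is at most $(R^*(\omega)^{1/2}+n^{-1/2})^2$. Therefore

$$(R^*(\omega)^{1/2}+n^{-1/2})^2\ge(1-\epsilon)\phi_\omega(S_\omega)-18q\tau/\epsilon^2 .$$

The second claim follows. ∎

For the lower bounds we use an information form of Assouad's method (cf. Tsybakov, 2009). Let $\psi(t)=t^s(1-t)^s$ on $[0,1]$, and zero elsewhere. For an integer $N\le K$, put

$$g_k(t)=a\sqrt{N/n}\;\psi(Nt-k+1),\qquad k=1,\dots,N .$$

These functions have disjoint supports, and $\int g_k^2=c/n$. Choose the constant $a$ so small that $Ja^2\le1/8$ and $\sum c_kg_k\in\mathcal H(s,1)$ whenever all $|c_k|\le2$. For signs $v_k$, the vector of values of $f=\sum v_kg_k$ satisfies

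$$|f|^2=\sum_{i,j,k}g_k(t_{ij})^2\le N/8. \tag{A.2}$$

**Lemma 3** Let $v$ consist of $N'$ independent uniform signs, and let $P_v$ be the law of the data given $v$. If $\mathrm{KL}(P_v\|P_0)\le N'/4$ for some $P_0$ and all $v$, then $\sum_kE\,\mathrm{Var}(v_k\mid\text{data})\ge N'/2$.

*Proof.* By Pinsker's inequality, $E\{E(v_k\mid\text{data})^2\}$ is at most twice the mutual information between $v_k$ and the data. By independence, these informations sum to at most the information between $v$ and the data. That is at most $N'/4$. ∎

### Proof of Proposition 1

In both cases, $z_0,z_1,z_2$ and $\hat\Sigma$ are independent, and the $z_k$ are Gaussian with a common covariance at most $\Sigma$. The cross-covariances of the $y^{(k)}$ vanish, so these copies are independent. The covariance of $y^{(1)}$ is at most $(1+\epsilon)\Sigma$. Those of $y^{(2)}$ and $y^{(3)}$ are at most $3\Sigma/\epsilon$.

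Let $\delta^{(k)}=Ey^{(k)}-\mu$, which is zero in Case I. In Case II, Lemma 1(i) puts every column of $EY$ within squared distance $C/n$ of the range of $U_0$. Since $\Sigma\succeq I/n$,

$$|\Sigma^{-1/2}\delta^{(1)}|^2\le Cq,\qquad |\Sigma^{-1/2}\delta^{(k)}|^2\le Cq/\epsilon,\qquad |\delta_l^{(k)}|^2\le C/(\epsilon n).$$

Let $\mathcal E$ be the event $(1+\epsilon)^{-1}\Sigma\preceq\hat\Sigma\preceq(1+\epsilon)\Sigma$. The singular values of an $n_0\times k$ standard Gaussian matrix, $k\le n_0$, lie within $\sqrt k+t$ of $\sqrt{n_0}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). In Case II, $U_3^TYV^{-1/2}$ is such a matrix, with $k=qJ$, plus a mean of norm at most $C\sqrt q$. Taking $t=\epsilon\sqrt{n_0}/8$ and using $q\le c\epsilon^2n$ gives $\Pr(\mathcal E^c)\le C/(\epsilon^2n)$.

The final projection never increases the loss and bounds it by 4. The contribution of $\mathcal E^c$ is therefore absorbed in (3) and (4).

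On $\mathcal E$, we have $\phi_\omega(\hat S_\omega)\le(1+\epsilon)^2\phi_\omega(S_\omega)$. The first claim of Lemma 2, applied to $\hat\Sigma$, gives $\hat S_\omega\Sigma\hat S_\omega^T\preceq(1+\epsilon)^2\tau I$. Suppose that $\mu=X_\omega\theta+\delta$ with all $|\theta_l|^2\le1+8\epsilon$. Then

$$\hat m_\omega-G\mu=\{(\hat S_\omega-G)X_\omega\theta+\hat S_\omega(y^{(1)}-Ey^{(1)})\}+\{(\hat S_\omega-G)\delta+\hat S_\omega\delta^{(1)}\}.$$

Let $E_1$ denote expectation over $y^{(1)}$ alone. The first bracket has mean square at most $(1+8\epsilon)\phi_\omega(\hat S_\omega)$. The second has norm at most $C\sqrt\tau(|\Sigma^{-1/2}\delta|+\sqrt q)$. Lemma 2 now gives

$$(E_1\|\hat m_\omega-G\mu\|_A^2)^{1/2}\le(1+C\epsilon)R^*(\omega)^{1/2}+C\sqrt\tau\,(\sqrt q/\epsilon+|\Sigma^{-1/2}\delta|). \tag{A.3}$$

(i) Let $m\in\prod_l\mathcal B_{\omega_l}$ and $e=Gy^{(2)}-G\mu$. Let $e^*$ be the largest absolute inner product of $e$ with the unit vectors in the directions of the nonzero differences $\hat m_{\omega'}-\hat m_\omega$. By the definition of $\hat\omega$,

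$$\|\hat m_{\hat\omega}-G\mu\|_A^2-\|\hat m_\omega-G\mu\|_A^2\le2e^*\|\hat m_{\hat\omega}-\hat m_\omega\|_A .$$

The triangle inequality then yields $\|\hat m_{\hat\omega}-G\mu\|_A\le\|\hat m_\omega-G\mu\|_A+2e^*$.

The Gaussian vector $e$ is independent of these at most $M^q$ directions. Its covariance is at most $3\tau I/\epsilon$, and its mean has squared norm at most $Cq\tau/\epsilon$. Hence $Ee^{*2}\le Cq\tau\log(2M)/\epsilon$. Combining this with (A.1), and with (A.3) for $\delta=0$, proves (3).

(ii) Put $u=\log(3nqM)$ and

$$\Psi_{lb}=\mu_l^TH_{lb}\mu_l=\min_\theta\{|\theta|^2+|\Pi_l(\mu_l-X_{lb}\theta)|^2/D\}.$$

The vectors $\xi_k=H_{lb}^{1/2}(y_l^{(k)}-\mu_l)$, $k=2,3$, are independent and Gaussian in dimension at most $N$. Their covariance norms and squared mean norms are at most $\vartheta=C/(\epsilon D)$. The test statistic differs from $\Psi_{lb}$ by

$$\langle H_{lb}^{1/2}\mu_l,\xi_2+\xi_3\rangle+\langle\xi_2,\xi_3\rangle .$$

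Apply Gaussian tail bounds, conditioning on $\xi_2$ for the last term. With probability at least $1-Ce^{-u}$, the absolute difference is at most

$$C\sqrt{\Psi_{lb}\vartheta u}+C\vartheta\sqrt{(N+u)u}\le\epsilon(\Psi_{lb}+1),$$

provided $C_1$ is large. This holds for all $l$ and $b$ outside an event of probability $C/n$, whose contribution is again absorbed.

When these bounds hold, the true ball is accepted for every component, so $R^*(\hat\omega)\le R^*(\omega)$. Every accepted ball has $\Psi_{lb}\le1+8\epsilon$. Thus $\mu_l=X_{l\hat\omega_l}\theta_l+\delta_l$, with $|\theta_l|^2\le1+8\epsilon$ and $|\Pi_l\delta_l|^2\le5D$.

The vector $\delta_l$ consists of values of a function in $\mathcal H(s,4)$. Lemma 1(i) therefore gives $|\delta_l|^2\le5D+CnN^{-2s}\le CD$, and so $|\Sigma^{-1/2}\delta|^2\le CqD/\sigma^2$. Since $\hat\omega$ is independent of $y^{(1)}$, we may apply (A.3) to $\hat\omega$. With (A.1), this proves (4). ∎

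### Proof of Proposition 2

**Common layout.** Put $\lambda=\min\{\lfloor p/r\rfloor,\lceil p/8\rceil\}$ and $\rho=\lfloor\lceil p/8\rceil/\lambda\rfloor$. Then

$$\lambda\le p/r,\qquad\rho\le8r,\qquad p/16\le\rho\lambda\le q/4 .$$

Choose $\rho$ groups of $\lambda$ primary components, called *targets*. Some of the other components will serve as *controls*, and the rest are zero apart from the noise added below. The targets in a group share the mean $f=\sum_{k\le N}v_kg_k$. All $\rho N$ signs are independent and uniform. The profile assigns $\mathcal H(s',1)$ to the components with zero mean and $\mathcal H(s,1)$ to the others. We call these components smooth and rough.

Errors at different visits are independent. We add independent $N(0,\nu^2)$ noise to every value, with $\nu^2=16/n$ in (i) and (iii) and $\nu=4\sigma$ in (ii). Each construction has variances at most 16 and largest eigenvalue at most $16\lambda$. Dividing all data by 4 therefore gives a member of $\mathcal V$ with the required smallest eigenvalue. This changes only constants, so we work before the division.

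If the divergence in Lemma 3 is at most $\rho N/4$, then expanding each estimated target in the $g_k$ shows that the Bayes risk is at least

$$\frac\lambda p\cdot\frac cn\cdot\frac{\rho N}2\ge\frac{c'N}n. \tag{A.4}$$

In each construction, every rough component $y_l$ has a companion $z$. This is a linear combination of smooth components at the same visit, whose absolute coefficients sum to at most $q$. It satisfies $\mathrm{Var}(z)\le C$ and $\mathrm{Var}(y_l-z)\le\vartheta$, for a $\vartheta$ specified below. Throughout the class of the profile, the mean of $z$ lies in $\mathcal H(s',q)$.

Use Lemma 1(ii) with order $s'$ and $N_2=\lceil\beta\rceil\le N_1\le c\sqrt n$. Estimate a rough curve by $T_{N_1}(y_l-z)+T_{N_2}z$ and a smooth curve by $T_{N_2}y_l$. Since $q^2N_2^{-2s'}\le\beta/n$,

$$R^*(\omega)\le C(\beta/n+N_1^{-2s}+\vartheta N_1/n). \tag{A.5}$$

If $\vartheta\le CK/n$, then taking $N_1\asymp\sqrt n$ gives $R^*(\omega)\le C\beta/n$.

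**(i)** Take $N=\min\{\lfloor q/(4\rho)\rfloor,\lfloor K\rfloor\}\ge c\min\{q/r,K\}$. At a visit at time $t$, and independently for each group, let

$$W=(v_kg_k(t))_{k\le N}+\eta,\qquad\eta\sim N\{0,(I+\mathbf 1\mathbf 1^T)^{-1}\}.$$

The targets equal $\mathbf 1^TW$. The $2N$ controls equal $W_k\pm g_k(t)$. We have $\mathrm{Cov}(\eta)\preceq I$ and $\mathrm{Var}(\mathbf 1^T\eta)=N/(N+1)$. Thus the largest eigenvalue is at most $\lambda+3$. The covariance does not depend on $v$.

Exactly one control in each pair has zero mean. It is the companion of the other control, and the sum of the zero-mean controls is the companion of the targets. Hence $\vartheta\le(N+1)\nu^2\le CK/n$.

The data arise from $W$ by operations that do not involve $v$. At each time, at most one coordinate of $EW$ is nonzero, and $I+\mathbf 1\mathbf 1^T$ has diagonal entries 2. The divergence from the law with $EW=0$ is therefore at most $\sum_{i,j,k}g_k(t_{ij})^2\le N/8$ per group. Now apply (A.4) and (A.5).

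**(ii)** Take $N=\lfloor K\rfloor$ and $d=\lceil K/\nu^4\rceil$, so that $d\le q/(4\rho)$. For each group, draw further independent signs $x_1,\dots,x_d$, and let

$$W=f(t)\mathbf 1/\sqrt d+\eta,\qquad\eta\sim N(0,I_d).$$

The targets equal $\mathbf 1^TW/\sqrt d$, and the controls equal $W_h\pm x_hf(t)/\sqrt d$. The covariance depends on neither $v$ nor $x$, and its largest eigenvalue is at most $\lambda+3$.

Again one control in each pair has zero mean and is the companion of the other. The sum of the zero-mean controls, divided by $\sqrt d$, is the companion of the targets. So $\vartheta=2\nu^2$, and (A.5) with $N_1=\lceil K\nu^{-2/(2s+1)}\rceil$ gives the oracle bound.

Given $v$, the targets and the sums of the pairs are independent of the differences of the pairs. The targets and sums contribute at most $|f|^2/2$ to the divergence from the law with $f=0$. After standardization, the $d$ vectors of differences are independent, each with law

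$$\tfrac12N(b,I)+\tfrac12N(-b,I),\qquad |b|^2=2|f|^2/(\nu^2d).$$

Its likelihood ratio with respect to $N(0,I)$ has second moment $\cosh|b|^2$. Its divergence is therefore at most $\log\cosh|b|^2\le|b|^4/2$. By (A.2), the total per group is at most

$$|f|^2/2+2|f|^4/(\nu^4d)\le N/4 .$$

Now apply (A.4).

**(iii)** Take $N=\lfloor K\rfloor$ and $d=\lfloor q/2\rfloor\ge2(nJ+1)$. All groups share $d$ controls, equal to $\eta\sim N(0,I_d)$. Draw once a $\rho\times d$ matrix $x$ with independent $N(0,1/d)$ entries. The targets of group $h$ equal their mean plus $(x\eta)_h$. The profile is fixed, and $V$ is determined by $x$.

With probability at least $1-2e^{-d/2}$, we have $\|x\|_{\rm op}\le3$. The variances are then at most 10 and the largest eigenvalue is at most $11\lambda$. The rows of $x$ give companions with $\vartheta\le10\nu^2$, so (A.5) gives the oracle bound.

Let $\Xi$ be the $nJ\times d$ matrix of all the $\eta$'s. Given $\Xi$ and $v$, and before noise is added, the groups' target vectors are independent $N(f,\Xi\Xi^T/d)$. By the inverse Wishart mean, the divergence from the law with $f=0$ is, per group, at most

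$$\tfrac12E\,f^T(\Xi\Xi^T/d)^{-1}f=\frac{d\,|f|^2}{2(d-nJ-1)}\le N/8 .$$

So (A.4) applies. After projecting the estimated curves onto the unit ball, the event $\|x\|_{\rm op}>3$ contributes at most $8e^{-d/2}$ to the Bayes risk. Some admissible $x$ therefore gives risk at least $cK/n$. ∎

### Proof of Corollary 1

By (3) and $R^*\le CK/n$, the regret of JOINT is at most $C\epsilon K/n+C\epsilon^{-3}q/(rn)$. Sufficiency follows by taking $\epsilon^4=q/(rK)$ in (i) and $\epsilon^4=q/\min\{n,rK\}$ in (ii).

The condition on $s'$ gives $\beta=o(K)$. If $q\ge\delta rK$ along a subsequence, for some $\delta>0$, then Proposition 2(i) shows that neither regret is $o(K/n)$. It remains to prove the same for $\Delta$ when $q\ge\delta n$ along a subsequence.

Use construction (iii) with $d=\lfloor q/2\rfloor$. At each visit, add an independent $N(0,w)$ error shared by the targets of a group, where $0<w\le1$. This time, divide only the errors by 4. When $\|x\|_{\rm op}\le3$, the covariance is still in $\mathcal V$. Let $\Phi(w)$ and $S$ be the minimum and the minimizer of (2) for a single curve in $\mathcal H(s,1)$ with independent errors of variance $w/16$.

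For a target with companion $z$, the oracle can use $S(y_l-z+\Pi z)$. Here $\Pi$ comes from Lemma 1(i) with order $s'$ and $N=\lceil\beta\rceil$. The errors of $y_l-z$ are independent with variance $w/16+O(1/n)$. Moreover, $E|\Pi z-Ez|^2\le C\beta$, and Lemma 2 gives $SS^T\preceq GG^T\preceq(C/n)I$. Hence

$$R^*(\omega)\le(\rho\lambda/p)\,\Phi(w)+o(K/n). \tag{A.6}$$

When $x$ is integrated out, the information matrix for a group's mean vector is at most $16E(wI+\Xi\Xi^T/d)^{-1}$. By rotation invariance, this is a multiple of $I$. A uniformly chosen eigenvalue $e$ of $\Xi\Xi^T/d$ has $Ee=1$ and $Ee^2=1+(nJ+1)/d$. The Cauchy–Schwarz inequality gives

$$E\frac e{w+e}\ge\frac1{w+Ee^2}\ge c_\delta$$

for a constant $c_\delta\in(0,1/2)$. The information is thus at most that of independent errors with variance $w/\{16(1-c_\delta)\}$.

Give the groups independent priors, constructed as in Lemma 2 for this larger variance. The groups are independent given $\Xi$, and the van Trees step uses only the information matrix. Let $\epsilon\to0$ slowly in that step, and discard $\|x\|_{\rm op}>3$ as before. Together with (A.6), this gives

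$$\Delta\ge(\rho\lambda/p)\,[\Phi\{w/(1-c_\delta)\}-\Phi(w)]-o(K/n).$$

Lemma 3 and (A.1) give $\Phi(1)\ge cK/n$. For fixed $w$, Lemmas 1 and 2 give $\Phi(w)\le Cw^{2s/(2s+1)}K/n+o(K/n)$. Hence there is a fixed $k$ with $\Phi\{(1-c_\delta)^k\}\le\Phi(1)/2$ for all large $n$. By telescoping, one of the values $w=(1-c_\delta)^j$, $1\le j\le k$, makes the square bracket at least $cK/(2kn)$. Since $\rho\lambda/p\ge1/16$, the regret is not $o(K/n)$. ∎

### Proof of Corollary 2

We may choose $r$ so that $q/r$ is bounded. By (4), the regret is $O\{\epsilon K/n+D/(\epsilon n)\}$. Since $n^{1/(4s+1)}\log n=o(K)$, this is $o(K/n)$ when $\epsilon\to0$ slowly.

For the last claim, let $\sigma^2$ be the lower bound on the eigenvalues. Give the components assigned $\mathcal H(s,1)$ independent means $\sigma\sum v_kg_k$ with $N=\lfloor K\rfloor$, and give the others mean zero. Then (A.2) and Lemma 3 show that $R^*(\omega)\ge cK/n$. ∎

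### Proof of Proposition 3

Deriving hardness of learning from cryptography follows the approach of Kearns and Valiant (1994). Here the key is stored in the smoothness profile.

Barrington (1989) showed that a circuit of fan-in two and depth $h$ is computed by a product of at most $4^h$ permutation matrices of order 5. Each factor is selected by one input bit. The product is the identity for one output and a prescribed 5-cycle for the other.

By inserting identity factors, we may assume that the bits are read in a fixed cyclic order and that the length $d=\mathrm{poly}(\kappa)$ does not depend on the key. Let $b_h(k)$ be the bit of input $k$ read at step $h$, and let $P^x_{h,b}$ be the factor selected by bit $b$. We arrange that the product sends $e_1$ to $e_1$ if $F_x(k)=1$, and to $e_2$ otherwise.

Let $n$ be a sufficiently large fixed power of $\kappa$, so that $q=1+1200d\le n^\gamma$. Put $N=\lfloor K\rfloor$, and identify $1,\dots,N$ with their $\kappa$-bit expansions.

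**The model.** For $t$ in the $k$th of the $N$ cells, define

$$w_0(t)=g_k(t)e_1,\qquad w_h(t)=P^x_{h,b_h(k)}w_{h-1}(t),\qquad W_h=w_h(t)+\eta_h .$$

Here $\eta_0=0$, $\eta_h\sim N(0,n^2I_5)$ for $0<h<d$, and $\eta_d\sim N(0,I_5)$, independently over $h$ and over visits. The primary response is $(e_1-e_2)^TW_d$. Its mean is $\sum_kF_x(k)g_k$.

For each $1\le h\le d$, each bit $b$ and each of the 120 permutation matrices $P$, there is a block of five responses

$$n^{-1}(W_h-PW_{h-1}).$$

This block is recorded only in the cells with $b_h(k)=b$, and its mean is defined to be zero in the other cells. Add independent $N(0,n^{-4})$ noise to every value. As before, a final division by 4 gives (C1) and changes only constants.

All means lie in $\mathcal H(s,1)$. The covariance is common to all subjects, and neither it nor the missing pattern depends on $x$. The blocks with $P=P^x_{h,b}$ have zero mean. Let $\omega(x)$ assign $\mathcal H(s,0)$ to them and $\mathcal H(s,1)$ to all other components. Let $\Omega$ be the set of these profiles.

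**(i)** At a visit in cell $k$, write $P_h=P^x_{h,b_h(k)}$, and let $y_h$ be the recorded block indexed by $(h,b_h(k),P_h)$. Its mean is zero throughout the class of $\omega(x)$. Telescoping gives

$$\sum_hP_d\cdots P_{h+1}(\eta_h-P_h\eta_{h-1})=\eta_d .$$

Subtract $n(e_1-e_2)^T\sum_hP_d\cdots P_{h+1}y_h$ from the primary response. Its mean is unchanged, and its variance falls to $n^{-4}+2dn^{-2}\le3/n$. Bin averaging now gives $R^*(\omega(x))\le C/n$, and (3) proves the claim.

**(ii)** Replace $w_h$ by zero for $0<h<d$. By (A.2), the divergence between the original and the modified data is at most $dN/n^2=o(1)$. The modified data depend on the key only through the values $v_k=F_x(k)$, $k\le N$. Given these values, they can be simulated in polynomial time to the required precision, with negligible error in total variation.

Given a polynomial-time estimator, consider the following test of an unknown function. Query its values $v_1,\dots,v_N$, simulate the modified data, and compute $\hat v_k=\mathrm{sign}\int\hat m\,g_k$, with ties assigned $+1$. Report whether $\hat v_k\ne v_k$ for a uniformly chosen $k$.

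Suppose the function is uniformly random. The times are equally spaced, so changing $v_k$ changes the law of the data by a divergence of at most

$$\sum_{i,j}g_k(t_{ij})^2\le2Ja^2\le1/4 .$$

By Pinsker's inequality, an error is reported with probability at least $1/4$. By (P), this probability is at least $1/4-o(1)$ for $F_x$ with a random key. The same bound then holds for the original data, whose law differs by $o(1)$ in total variation.

Each wrong sign contributes at least $c/n$ to the loss. The risk averaged over keys is therefore at least $cN/n$, and so is the risk for some profile in $\Omega$. ∎
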